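\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\GapMAJ}{\mathsf{GapMAJ}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\Sink}{\mathsf{Sink}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\QIC}{\mathsf{QIC}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\protocol}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\centerline{\textbf{#1}}\begin{enumerate}#2\end{enumerate}\end{minipage}}\end{center}}

\title{Optimal Gap-Majority Lemmas for\\ Bounded-Round Quantum Communication}
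\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sawettamalya and Wang recently proved that composing a two-party function $f$ with
gap-majority on $n$ copies multiplies its $r$-round information complexity by $n$,
up to a constant additive loss per copy. We ask what this factor becomes for quantum
communication with prior entanglement, and determine it up to constants for every
fixed number $r$ of messages.

The optimal factor is $\Theta(n)$ if $r=1$ and $f$ is required to be total. In every
other case it is $\Theta(\sqrt n)$, whatever additive loss is allowed. In particular,
the classical lemma already fails for a single quantum message: some partial function
needs $\Omega(\sqrt n\log n)$ qubits with unlimited interaction, while its composition
has a one-way protocol with $O(n\log n)$ qubits. To settle the case of total functions,
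we give an entanglement-assisted protocol for Gap-Hamming with two messages and the
optimal $O(\sqrt n)$ qubits, with no logarithmic factor.
\end{abstract}

\section{Introduction}

A composition theorem bounds the cost of $g\circ f^n$ from below by the cost of $f$
times a factor that depends only on the outer function $g$. Sawettamalya and Yu
\cite{SY26} proved such a theorem in two-party communication for the outer function
\[
\GapMAJ_n(z_1,\ldots,z_n):=
\begin{cases}
+1&\text{if }\sum_i z_i\ge 0.01\sqrt n,\\
-1&\text{if }\sum_i z_i\le -0.01\sqrt n.
\end{cases}
\]
Suppose that computing a $\{\pm1\}$-valued function $f$ in $r$ rounds, over a balanced
input distribution, takes $I$ bits of information. Two bounds are known for computing
$\GapMAJ_n\circ f^n$ in $r$ rounds.
\begin{enumerate}
\item It takes $n\cdot(I-O(\log n))$ bits of information \cite{SY26}.
\item The loss $O(\log n)$ can be reduced to $O(1)$ \cite{Saw26a,Wang26}.
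\end{enumerate}
Both cover partial functions, since the input distribution need not have full support.

We ask whether these round-preserving lemmas survive quantum messages. With unlimited
interaction they do not, because quantum counting saves a factor of about $\sqrt n$.
But the standard counting algorithm spends $\sqrt n$ rounds to do so, and the lemmas
allow no extra rounds at all. One may therefore expect the factor $n$ to persist when
$r$ is fixed. We show that it persists in exactly one case.

Let $\Q^r(f)$ be the number of qubits needed to compute $f$ with worst-case error
$1/3$, using prior entanglement and at most $r$ messages. For a class $\mathcal F$ of
functions, define the \emph{optimal factor}
\[
\kappa_r(\mathcal F,n):=\lim_{I\to\infty}\ \inf\left\{
\frac{\Q^r(\GapMAJ_n\circ f^n)}{\Q^r(f)}\ :\ f\in\mathcal F,\ \Q^r(f)\ge I\right\}.
\]
The limit discounts any additive loss that depends only on $n$ and $r$.

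\begin{theorem}[The optimal factor]\label{thm:main}
For every fixed $r$, and with constants that may depend on $r$, the factor
$\kappa_r(\mathcal F,n)$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $r=1$ & $r\ge2$\\\hline
total functions & $\Theta(n)$ & $\Theta(\sqrt n)$\\
partial functions & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$
\end{tabular}
\end{center}
\end{theorem}

The most surprising entry is the bottom-left one, where the full quadratic saving
occurs with no interaction.

\begin{theorem}[One message]\label{thm:one}
For all large $n$ and all $d\ge2$ there are a partial function $f=f_{n,d}$ and a
balanced distribution $\mu$ on its domain with the following properties.
\begin{enumerate}
\item $\GapMAJ_n\circ f^n$ has a one-message protocol with $O(n\log d)$ qubits and
worst-case error $1/5$. It uses no shared entanglement or randomness.
\item Every protocol that computes $f$ with probability $0.501$ over $\mu$, with prior
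entanglement and any number of messages, sends at least
$\frac14\log\binom{K+d-1}{K}-7$ qubits, where $K=\lceil\sqrt n/10\rceil$.
\end{enumerate}
\end{theorem}

For $d=2$ the composition costs $O(n)$ while $f$ costs $\Omega(\log n)$. So the
logarithmic loss removed in \cite{Saw26a,Wang26} returns even for protocols that send
$O(1)$ qubits per copy. For $d\ge n$ the two costs are $O(n\log d)$ and
$\Omega(\sqrt n\log d)$, and no additive loss can save the factor $n$.

For the top-right entry, let $\gamma_2(f)$ be the least $\gamma$ such that
$f(x,y)=\gamma\langle u_x,v_y\rangle$ for some real unit vectors $u_x,v_y$.
Gap-Hamming is $\GapMAJ_n\circ\XOR^n$, where $\XOR(x,y)=xy$ for $x,y\in\{\pm1\}$.

\begin{theorem}[Two messages]\label{thm:two}
With prior entanglement, Gap-Hamming has a two-message protocol with $O(\sqrt n)$
qubits. More generally,
$\Q^2(\GapMAJ_n\circ f^n)=O(\sqrt n\cdot\gamma_2(f))$ for every total $f$.
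\end{theorem}

Gap-Hamming needs $\Omega(\sqrt n)$ qubits for any number of messages
\cite{Razborov03}, so the first bound is optimal. Finally, we prove the gap-majority
lemmas that match these protocols.

\begin{theorem}[Quantum gap-majority lemma]\label{thm:lemma}
Let $n$ exceed a sufficiently large absolute constant.
\begin{enumerate}
\item For every $r$ and every partial $f$,
$\Q^r(f)\le O_r\big(\Q^r(\GapMAJ_n\circ f^n)/\sqrt n+1\big)$.
\item For every total $f$,
$\Q^1(f)\le O\big(\Q^1(\GapMAJ_n\circ f^n)/n+1\big)$.
\end{enumerate}
\end{theorem}

\subsection{Related work and credit}

Distributed quantum counting \cite{BCW98,BHMT02} solves Gap-Hamming with
$O(\sqrt n\log n)$ qubits in $O(\sqrt n)$ rounds; see \cite{GP26} for a recent
treatment of inner products. Oshio, Wada and Yamamoto \cite{OWY25} parallelize
amplitude estimation to logarithmic query depth with a logarithmic overhead in
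queries. Feedback also gives a square-root saving in a readout task with quantum
inputs \cite{Feedback}. We know of no earlier quantum analogue of the round-preserving
lemmas, and of no earlier bound of $O(\sqrt n)$ for Gap-Hamming in constantly many
rounds.

Several of our tools are borrowed. Accumulating small phases on one control qubit is
the parallel strategy of quantum metrology \cite{GLM06}, also used in \cite{OWY25}.
Resolving a phase scale by scale goes back to Kitaev \cite{Kit95}. Extracting a phase
from a commutator is the idea behind geometric phase gates \cite{SM00}. The function
$f_{n,d}$ is a relative of Raz's vector problem \cite{Raz99}, and its lower bound
follows the polynomial method of \cite{Razborov03}. Item 1 of
Theorem~\ref{thm:lemma} is a routine combination of Touchette's embedding
\cite{Tou15} with an embedding into majority; see \cite{Saw26b} for classical
arguments of this kind.

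\section{Preliminaries}

\paragraph{Notation.} Functions have finite input sets and values in $\{\pm1\}$.
Partial functions include total ones. The composition is defined only when all $n$
copies of $f$ are defined and their sum $f^{+n}$ respects the gap. Logarithms are in
base two, $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices, and $n$ is large
throughout. We use the following identity twice: measuring $\sigma_2$ on the first
qubit of $(\ket0\ket\chi+\ket1\ket{\chi'})/\sqrt2$ gives expected outcome
$\im\langle\chi|\chi'\rangle$.

\paragraph{Quantum protocols.} Alice speaks first, and the receiver of the last
message answers. Prior entanglement provides public coins. Parallel repetition
reduces the error without adding messages. When discussing information cost, we take
a protocol to be unitary until its final measurement, with the input registers $X,Y$
used only as controls.

\paragraph{Information cost.} Purify $(X,Y)\sim\mu$ by a register $R$ that holds a
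copy of the inputs. While a message $C$ is in transit, let $A$ and $B$ be the
players' work registers. The cost of the message is
\begin{equation}\label{eq:qic}
I(C:R\mid BY)=I(C:R\mid AX)=I(C:X\mid BY)+I(C:Y\mid AX),
\end{equation}
and $\QIC_\mu(\pi)$ is the sum of these costs \cite{Tou15,LT17}. All three
expressions equal $H(C|BY)+H(C|AX)$, because both the global state and the state of
$ABC$ on each fixed input are pure. A message of $q$ qubits costs at most $2q$. The
last expression shows that the cost of a public-coin protocol is the average of its
costs over the coins.

We rely on three known facts.

\begin{fact}[\cite{LS09}]\label{fct:gamma}
Let $P(x,y)$ be the acceptance probability of a protocol with prior entanglement and
$q$ qubits. Then $P(x,y)=\langle a(x),b(y)\rangle$ for real vectors of norm at most
$2^q$.
\end{fact}

\begin{fact}[Compression \cite{Tou15}]\label{fct:compress}
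For every $r$-message protocol $\pi$ and every $\mu$, there is an $r$-message protocol
with $O_r(\QIC_\mu(\pi)+1)$ qubits whose error over $\mu$ exceeds that of $\pi$ by at
most $0.1$.
\end{fact}

By the minimax theorem, it follows that $\Q^r(f)=O_r(I+1)$ whenever every $\mu$ on the
domain of $f$ admits an $r$-message protocol with error $0.1$ over $\mu$ and
$\QIC_\mu\le I$.

\begin{fact}[State redistribution \cite{BCT16,TCR09}]\label{fct:redist}
Let $\xi$ be a pure state on $A'CB'R$, where $C$ is a qubit. Suppose the sender holds
$A'C$ and the receiver holds $B'$ in each of $N$ copies of $\xi$. For every
$\delta>0$, one entanglement-assisted message of
$\frac N2 I(C:R\mid B')+O_\delta(\sqrt N)$ qubits transfers the registers $C$, leaving
a global state within trace distance $\delta$ of $\xi^{\otimes N}$. The implied
constant does not depend on $\xi$ or on the dimensions of $A',B',R$.
\end{fact}

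Indeed, \cite{BCT16} achieves cost
$\frac12[H^{\delta'}_{\max}(C^N|B'^N)-H^{\delta'}_{\min}(C^N|B'^NR^N)]+O_\delta(1)$
for some $\delta'=\delta'(\delta)>0$. By \cite{TCR09}, replacing these smooth entropies
by von Neumann entropies costs $O_{\delta'}(\sqrt N\log(2\sqrt{\dim C}+1))$ once $N$
exceeds a constant depending on $\delta'$. For smaller $N$, send the qubits directly.

\section{Overview}

We first derive the table from the other three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All four lower bounds follow from Theorem~\ref{thm:lemma}. For partial functions, take
$f_{n,d}$ with $d\to\infty$. Since $\binom{K+d-1}{K}\ge(d/K)^K\ge d^{K/2}$ for
$d\ge n$, Theorem~\ref{thm:one} gives ratio $O(\sqrt n)$ for every $r$.

For total functions and $r=1$, take the inner product modulo two on $b\to\infty$
bits. It needs $\Omega(b)$ qubits \cite{CDNT98}, and Alice can solve the composition
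by sending her $nb$ input bits.

For total functions and $r\ge2$, take $f=\Sink\circ\XOR$ on $m\to\infty$ vertices
\cite{CMS19}. The XOR of the two inputs orients the edges of a complete graph, and
$f=+1$ if there is a sink. There is at most one sink, and a given vertex is a sink
exactly when a certain equality test succeeds. Hence $f$ is twice a sum of $m$
equality tests, minus one, and $\gamma_2(f)\le2m+1$. On the other hand,
$\Q^r(f)=\Omega(m/r^2)$ by \cite[Theorem 5]{ABT19}. Theorem~\ref{thm:two} gives ratio
$O(r^2\sqrt n)$.
\end{proof}

Both of our protocols turn each value of $f$ into a tiny phase, and add these phases
on a single qubit. The sum may wrap around, so we measure it at several scales.

\begin{definition}
Put $\rho=f^{+n}/n$ and $\theta_j=2^{-j}\sqrt n\,\rho$ for
$0\le j\le J:=\lceil\log\sqrt n\rceil$. A \emph{probe at scale $j$} is a protocol with
output in $\{\pm1\}$, together with an integer $N\ge1$ and reals $w\in[\frac12,1]$ and
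$\lambda\in[\frac1{400},\frac1{100}]$ that do not depend on the input. Whenever
$|\theta_j|\le1$, its expected output must be within $10^{-8}$ of
$w\cdot\im(1+\ii\lambda\theta_j/N)^N$.
\end{definition}

\begin{lemma}\label{lem:probe}
Given an $r$-message probe with $q_j$ qubits at each scale $j$, parallel runs of the
probes compute $\GapMAJ_n\circ f^n$ with error $1/5$, using $r$ messages and
$O(\sum_j(j+1)q_j)$ qubits.
\end{lemma}

\begin{proof}
For real $|t|\le1$ the binomial theorem gives
$|\im(1+\ii t/N)^N-t|\le\sinh|t|-|t|\le|t|^3$. So if $|\theta_j|\le1$, the expected
output divided by $w\lambda$ is within $2\cdot10^{-4}$ of $\theta_j$. Averaging
$O(j+1)$ runs then gives $\hat\theta_j$ with $|\hat\theta_j-\theta_j|\le0.001$, except
with probability $2^{-j}/10$. With probability $4/5$ this holds for all $j$ with
$|\theta_j|\le1$.

Scan $j=J,J-1,\ldots,0$, and output the sign of the first estimate with
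$|\hat\theta_j|\ge0.005$. We have $|\theta_J|\le1$. If $|\theta_j|\le1$ and the scan
passes $j$, then $|\theta_j|\le0.006$, so $|\theta_{j-1}|\le1$. Thus every estimate
that the scan reads is accurate. The scan stops because $|\theta_0|\ge0.01$, and it
outputs the sign of $\rho$.
\end{proof}

Sections~\ref{sec:one} and~\ref{sec:two} construct probes with one and two messages.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lemma}.

\section{One Message and a Partial Function}\label{sec:one}

Let $\varepsilon=1/(400\sqrt n)$ and $\zeta=10^{-8}/n$, and let $S$ be the unit sphere
of $\mathbb C^d$. Alice holds two vectors $\psi,\phi$ from a finite $(\zeta/3)$-net of
$S$. Bob holds a matrix $U$ from a finite $(\zeta/3)$-net of the unitary group $U(d)$
in operator norm. For $z\in\{\pm1\}$, define
\[
f_{n,d}((\psi,\phi),U)=z\qquad\text{if}\qquad
\|\phi-e^{\ii z\varepsilon}U\psi\|\le\zeta.
\]
The two cases are disjoint because $\sin\varepsilon>\zeta$. In words, Alice knows what
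Bob's matrix does to her vector, except for a small phase.

To sample from $\mu$, choose $z$ and $\psi$ uniformly and $U$ from Haar measure, set
$\phi=e^{\ii z\varepsilon}U\psi$, and round $\psi,\phi,U$ to the nets. The rounded
input has value $z$.

\protocol{The one-message probe at scale $j$, with $N=\lceil n/2^j\rceil$}{
\item Alice samples $N$ indices from $[n]$ with replacement. She sends their multiset
$i_1\le\cdots\le i_N$.
\item In the same message she sends
$\big(\ket0\bigotimes_k\ket{\psi_{i_k}}+\ket1\bigotimes_k\ket{\phi_{i_k}}\big)/\sqrt2$.
\item Controlled on the first qubit being $\ket0$, Bob applies $\bigotimes_kU_{i_k}$.
\item Bob measures $\sigma_2$ on the first qubit and outputs the result.}

\begin{claim}\label{clm:oneprobe}
This is a probe at scale $j$ with $O(n2^{-j}(\log d+j+1))$ qubits.
\end{claim}

\begin{proof}
Given the indices, the expected output is
$\im\prod_k\langle U_{i_k}\psi_{i_k}|\phi_{i_k}\rangle$. The $k$th factor has modulus
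at most one and is within $\zeta$ of $e^{\ii\varepsilon z_{i_k}}$, where $z_i$ is the
value of the $i$th copy. Averaging over the indices, the expected output is within
$N\zeta\le10^{-8}$ of
\[
\im(\cos\varepsilon+\ii\rho\sin\varepsilon)^N=w\cdot\im(1+\ii\lambda\theta_j/N)^N,
\qquad w=\cos^N\varepsilon,\quad\lambda=\frac{2^jN\tan\varepsilon}{\sqrt n}.
\]
Here $w\ge1-n\varepsilon^2/2\ge\frac12$, and $n\le2^jN\le2n$ puts $\lambda$ in the
required range. The multiset takes $\lceil\log\binom{n+N-1}{N}\rceil=O(N(j+1))$ bits,
and the state takes $1+N\lceil\log d\rceil$ qubits.
\end{proof}

Item 1 of Theorem~\ref{thm:one} now follows from Lemma~\ref{lem:probe}.

For item 2, fix a protocol for $f_{n,d}$ with $q$ qubits, and extend it to continuous
inputs by rounding. For real $\theta$, let $p(\theta)\in[0,1]$ be the probability that
it outputs $+1$ on $((\psi,e^{\ii\theta}U\psi),U)$, with $\psi$ and $U$ random as
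above. Put $D=\binom{K+d-1}{K}$.

\begin{claim}\label{clm:trig}
There is a trigonometric polynomial $p_K$ of degree at most $K$ such that
$|p(\theta)-p_K(\theta)|\le4^q/\sqrt D$ for all $\theta$.
\end{claim}

\begin{proof}
We use the decomposition $L^2(S)=\bigoplus_{s,t\ge0}\mathcal H_{s,t}$ into spherical
harmonics of bidegree $(s,t)$ \cite{Fol75,Rud80}. Under $\Gamma(U)g=g\circ U^{-1}$,
these spaces carry pairwise inequivalent irreducible representations $\Gamma_{s,t}$ of
$U(d)$. The scalar matrix $e^{\ii\theta}$ acts on $\mathcal H_{s,t}$ as
$e^{\ii(t-s)\theta}$, and
\[
\dim\mathcal H_{s,t}=\frac{s+t+d-1}{d-1}\binom{s+d-2}{s}\binom{t+d-2}{t}
\ge\binom{\max(s,t)+d-1}{\max(s,t)}.
\]
In particular, $\dim\mathcal H_{s,t}\ge D$ whenever $|s-t|>K$.

For $a\in L^2(S\times S)$, put $h(U)=\E_\psi\,a(\psi,U\psi)$. Let $T$ be the integral
operator with kernel $a$, and let $T_{s,t}$ be its diagonal block on
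$\mathcal H_{s,t}$. Then $\sum_{s,t}\|T_{s,t}\|_{\rm HS}^2\le\|a\|_2^2$. If $a$ is a
polynomial in the coordinates and their conjugates, then $T\,\Gamma(U)$ has finite rank
and kernel $a(\psi,U\phi)$. Taking its trace gives
\begin{equation}\label{eq:trace}
h(U)=\sum_{s,t}\tr\big(T_{s,t}\Gamma_{s,t}(U)\big).
\end{equation}
By Schur orthogonality, the summands are orthogonal in $L^2(U(d))$, with squared norms
$\|T_{s,t}\|_{\rm HS}^2/\dim\mathcal H_{s,t}$. The map $a\mapsto h$ is an $L^2$
contraction, since $(\psi,U\psi)$ is uniform on $S\times S$. So \eqref{eq:trace} holds
in $L^2$ for every $a$, by density. Its part $h^{>K}$ with $|s-t|>K$ therefore has norm
at most $\|a\|_2/\sqrt D$.

Now take the vectors of Fact~\ref{fct:gamma}, with coordinates $a_\ell(\psi,\phi)$ and
$b_\ell(U)$, and form $h_\ell$ from $a_\ell$. Then
\[
p(\theta)=\sum_\ell\E_U\big[h_\ell(e^{\ii\theta}U)\,b_\ell(U)\big].
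\]
The terms of \eqref{eq:trace} with $|s-t|\le K$ contribute a trigonometric polynomial
$p_K$ of degree at most $K$. By invariance of Haar measure and Cauchy--Schwarz, the
remaining terms contribute at most
\[
\sum_\ell\|h_\ell^{>K}\|_2\|b_\ell\|_2
\le D^{-1/2}\sum_\ell\|a_\ell\|_2\|b_\ell\|_2\le4^q/\sqrt D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:one}]
Success probability $0.501$ means $p(\varepsilon)-p(-\varepsilon)\ge0.002$. Suppose
that $4^q\le10^{-4}\sqrt D$. Then $|p_K|\le1.0001$ everywhere and
$|p_K(\varepsilon)-p_K(-\varepsilon)|\ge0.0018$. But Bernstein's inequality
$\|p_K'\|_\infty\le K\|p_K\|_\infty$ bounds this difference by
$2\varepsilon K\cdot1.0001<0.0011$, since $K\le\sqrt n/5$. Hence
$4^q>10^{-4}\sqrt D$, and $q\ge\frac14\log D-7$.
\end{proof}

\section{Two Messages and Total Functions}\label{sec:two}

Consider one pair of signs, $a$ for Alice and $y$ for Bob, and a small angle $\alpha$.
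Alice applies $e^{\ii\alpha a\sigma_1}$ to a qubit $C$ and sends it. Bob applies
$e^{\ii\alpha y\sigma_2}$ and returns it. Alice then applies
$e^{-\ii\alpha a\sigma_1}$. Call this the \emph{basic protocol}. Its net effect on $C$
is
\[
G_{a,y}=\cos\alpha+\ii y\sin\alpha\,(\sigma_2\cos2\alpha+a\sigma_3\sin2\alpha).
\]
Multiplying out gives
\[
G_{-a,y}^\dagger G_{a,y}=1-2\sin^2\!\alpha\sin^2\!2\alpha
+\ii ay\sin^2\!2\alpha\;\sigma_3+\ii a\sin^2\!\alpha\sin4\alpha\;\sigma_1.
\]
So if the initial state $\Omega$ has marginal $(I+\beta\sigma_3)/2$ on $C$, then
\begin{equation}\label{eq:overlap}
\bra\Omega G_{-a,y}^\dagger G_{a,y}\ket\Omega=u+\ii v\,ay,\qquad
u=1-2\sin^2\!\alpha\sin^2\!2\alpha,\quad v=\beta\sin^2\!2\alpha.
\end{equation}
The product $ay$ has become a phase of order $\alpha^2$, while the modulus is
$1-O(\alpha^4)$.

If $C$ starts in the state $\ket0$, the information cost is of order
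$\alpha^2\log(1/\alpha)$. To remove the logarithm, we entangle $C$ with both players,
so that a small rotation of $C$ is hard for either of them to detect.

\begin{lemma}\label{lem:state}
For every $\alpha\in(0,\frac14]$ there is a finite-dimensional pure state $\Omega$ on
$ACB$, invariant under exchanging $A$ and $B$, with the following properties.
\begin{enumerate}
\item Its marginal on $C$ is $(I+\beta\sigma_3)/2$ with $\beta\ge3/4$.
\item Let $\omega$ be its marginal on $AC$. There is a state $\tau$ such that
$D(V\omega V^\dagger\|\tau)=O(\alpha^2)$ for every $V\in SU(2)$ acting on $C$ with
$\|V-I\|\le2\alpha$.
\end{enumerate}
\end{lemma}

Let $L=\lceil2\log(1/\alpha)\rceil\ge4$. The bases of $A$ and $B$ are the binary
strings of length at most $L$, including the empty string $\varnothing$. Writing $sc$
for concatenation, define
\begin{equation}\label{eq:state}
\sqrt Z\,\ket\Omega=4\ket\varnothing\ket0\ket\varnothing
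+\sum_{|s|<L}\ \sum_{c\in\{0,1\}}4^{-|s|}
\big(\ket s\ket c\ket{sc}+\ket{sc}\ket c\ket s\big).
\end{equation}
The normalization satisfies $16\le Z\le16+4\sum_k8^{-k}<21$. In each term the contents
of $A$ and $B$ determine that of $C$, so the marginal on $C$ is diagonal. The double
sum weights $c=0$ and $c=1$ equally, so $\beta=16/Z>3/4$. This proves item 1.

For item 2, set
\[
\tau=(1-2^{-L})\,\omega+2^{-L}I/\dim(AC),\qquad T=-\log\tau.
\]
Then $T$ commutes with $\omega$, and $0\preceq T\preceq(2L+2)I$. On an eigenvector of
$\omega$ with eigenvalue $x>0$, the eigenvalue of $T$ is at most $1+\log(1/x)$.

\begin{claim}\label{clm:T}
For every basis state $\ket{s,c}$ of $AC$, we have $\bra{s,c}T\ket{s,c}=O(|s|+1)$.
\end{claim}

\begin{proof}
Write the right side of \eqref{eq:state} as $\sum_t(M\ket t)_{AC}\otimes\ket t_B$, so
that $\omega=MM^\dagger/Z$. Let $k=|s|$. If $k\le L-2$, reading off the column $t=sc$
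gives
\[
\ket{s,c}=4^kM\ket{sc}-\tfrac14\sum_{c'\in\{0,1\}}\ket{scc',c'}.
\]
Whenever $k+2j\le L$, we can iterate this identity $j$ times. The result is
$\ket{s,c}=Mg+e$, where $e$ is $(-1/4)^j$ times a sum of $2^j$ distinct basis states.
Thus
\[
\|e\|\le2^{-j},\qquad\|g\|\le\sum_{i<j}(\sqrt2/4)^i\,4^{k+2i}\le4^{k+2j}.
\]
Let $\Pi$ project onto the eigenvectors of $\omega$ with eigenvalue at most
$2^{-4k-10j}$. Then $\|\Pi M\|\le5\cdot2^{-2k-5j}$, and so
$\|\Pi\ket{s,c}\|\le6\cdot2^{-j}$. Measuring $T$ in the state $\ket{s,c}$ therefore
gives
\[
\Pr[T>4k+10j+1]\le36\cdot4^{-j}.
\]
This also holds when $k+2j>L$, since then $4k+10j+1>4L\ge2L+2$ and the probability is
zero. Summing the tails gives expectation $4k+O(1)$.
\end{proof}

\begin{proof}[Proof of item 2 of Lemma~\ref{lem:state}]
A Pauli matrix on $C$ permutes the basis states up to phases. In \eqref{eq:state} there
are $4\cdot2^k$ terms of amplitude $4^{-k}$. By the triangle inequality and
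Claim~\ref{clm:T}, for $\ell=1,2,3$,
\[
\sqrt{\tr(\sigma_\ell\,\omega\,\sigma_\ell T)}=\|T^{1/2}\sigma_\ell\,\Omega\|
=O\Big(1+\sum_k2^{-k}\sqrt{k+2}\Big)=O(1).
\]
For $x\in\mathbb R^4$, put $V_x=x_0I+\ii(x_1\sigma_1+x_2\sigma_2+x_3\sigma_3)$ and
\[
\Delta(x)=\tr(V_x\omega V_x^\dagger T)-H(\omega)\|x\|^2.
\]
This is a real quadratic form. As $x$ ranges over unit vectors, $V_x$ ranges over
$SU(2)$ and $\Delta(x)=D(V_x\omega V_x^\dagger\|\tau)\ge0$. Hence $\sqrt\Delta$ is a
seminorm. On the standard basis vectors, we have
\[
\Delta(e_0)=D(\omega\|\tau)\le-\log(1-2^{-L})=O(\alpha^2),\qquad
\Delta(e_\ell)=O(1)\quad(\ell\ge1).
\]
If $\|V_x-I\|\le2\alpha$, then $|x_\ell|\le2\alpha$ for $\ell\ge1$. The triangle
inequality gives $\sqrt{\Delta(x)}=O(\alpha)$.
\end{proof}

From now on the basic protocol starts from $\Omega$, with Alice holding $AC$ and Bob
holding $B$.

\begin{claim}\label{clm:compress}
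Let $\alpha^2=10^{-3}/\sqrt N$ and $\delta>0$. There is a two-message protocol with
$O_\delta(\sqrt N)$ qubits that simulates $N$ copies of the basic protocol in the
following sense. For every finite ensemble of pure states of the input registers whose
average is maximally mixed, the expected trace distance between the simulated and ideal
output states is at most $\delta$.
\end{claim}

\begin{proof}
Give the basic protocol uniform independent inputs, purified by $R$. On each fixed
input, the state during either message is $V\Omega$ with $\|V-I\|\le2\alpha$. By
Lemma~\ref{lem:state},
\[
I(C:Y\mid AX)\le I(XY:AC)\le\E\,D(V\omega V^\dagger\|\tau)=O(\alpha^2).
\]
By symmetry, the same bound holds for $I(C:X\mid BY)$. So by \eqref{eq:qic} each
message costs $O(\alpha^2)$.

Replace each of the two $N$-fold messages by the protocol of Fact~\ref{fct:redist},
with error $\delta/2$. This uses $O(N\alpha^2)+O_\delta(\sqrt N)=O_\delta(\sqrt N)$
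qubits, and the final state, including $R$, is within $\delta$ of the ideal one. The
input registers start maximally entangled with $R$. So any ensemble as in the claim can
be prepared by measuring $R$. That measurement commutes with both protocols and cannot
increase trace distance.
\end{proof}

\protocol{The two-message probe for Gap-Hamming at scale $j$, with $N=\lceil n/4^j\rceil$}{
\item The players publicly sample $N$ coordinates with replacement, and multiply both
signs of each sampled pair by a fresh public random sign. Call the resulting strings
$a,y\in\{\pm1\}^N$.
\item Alice picks a random sign $b$ and prepares $(\ket{-a}+b\ket a)/\sqrt2$ in her
input registers. Bob prepares $\ket y$.
\item They run the protocol of Claim~\ref{clm:compress}.
\item Alice measures $\sigma_2$ on her input registers, treating $(\ket{-a},\ket a)$ as
$(\ket0,\ket1)$, and outputs the result times $b$. Outside the span of these two states
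she outputs $+1$.}

\begin{claim}\label{clm:twoprobe}
For a sufficiently small absolute constant $\delta$, this is a probe at scale $j$ with
$O(2^{-j}\sqrt n)$ qubits.
\end{claim}

\begin{proof}
The pairs $(a_k,y_k)$ are independent, with uniform marginals and $\E[a_ky_k]=\rho$.
By \eqref{eq:overlap}, the ideal protocol has expected output
\[
\im(u+\ii v\rho)^N=w\cdot\im(1+\ii\lambda\theta_j/N)^N,\qquad
w=u^N,\quad\lambda=\frac{v\sqrt N}{u}\cdot\frac{2^j\sqrt N}{\sqrt n}.
\]
We have $w\ge1-8N\alpha^4\ge\frac12$. Since $4^j<4n$, the factor $2^j\sqrt{N/n}$ lies
in $[1,2]$. Since $\beta\ge3/4$, the factor $v\sqrt N/u$ lies in $[0.0029,0.0041]$. So
$\lambda$ is in the required range, and $\sqrt N=O(2^{-j}\sqrt n)$.

It remains to bound the simulation error. Let $\mathrm{err}(a,y,b)\in[0,1]$ be the
trace distance between the simulated and ideal outputs. When $\rho=0$ the input states
average to the maximally mixed state, so $\E_0[\mathrm{err}]\le\delta$. For general
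$\rho$, the law of $(a,y,b)$ has density $\prod_k(1+\rho a_ky_k)$ relative to that
case. If $|\theta_j|\le1$ then $\rho^2N\le4$, and Cauchy--Schwarz gives
\[
\E_\rho[\mathrm{err}]\le\sqrt{(1+\rho^2)^N\,\delta}\le e^2\sqrt\delta.
\]
The expected output changes by at most twice this amount, which is below $10^{-8}$ for
small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemma~\ref{lem:probe} and Claim~\ref{clm:twoprobe} solve Gap-Hamming with error $1/5$
and $O(\sqrt n)$ qubits.

Now let $f(x,y)=\gamma\langle u_x,v_y\rangle$. The unit vectors
$n^{-1/2}\bigoplus_iu_{x_i}$ and $n^{-1/2}\bigoplus_iv_{y_i}$ have inner product
$t=f^{+n}/(\gamma n)$, and $|t|\ge t_0:=0.01/(\gamma\sqrt n)$. The players record on
which side of each of $n'=\lceil10^3/t_0^2\rceil$ public random hyperplanes their
vectors lie. This gives independent pairs of signs with correlation
$\frac2\pi\arcsin t$. The sum of their products has variance at most $n'$, and its mean
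has the sign of $t$ and magnitude at least $n't_0/2\ge15\sqrt{n'}$. With probability
$0.99$, the signs thus form a Gap-Hamming instance with the correct answer. Solving it
costs $O(\sqrt{n'})=O(\gamma\sqrt n)$ qubits.
\end{proof}

\section{Decomposition of Information Cost}\label{sec:lower}

We now prove Theorem~\ref{thm:lemma}. We may assume that $f$ takes both values. Let
$q=\Q^r(\GapMAJ_n\circ f^n)$, and fix any distribution $\mu$ on the domain of $f$. By
the remark after Fact~\ref{fct:compress}, it suffices to construct an $r$-message
protocol $\eta$ for $f$ with error $0.1$ over $\mu$ and small $\QIC_\mu$.

We use the embedding of \cite{Tou15}. Let $\pi$ be a protocol on $m$ coordinates with
$q'$ qubits, and let $\nu_1,\ldots,\nu_m$ be input distributions. The protocol $\pi^i$
places its real input in coordinate $i$ and runs $\pi$. For $j\ne i$, prior
entanglement supplies $(X_j,Y_j)\sim\nu_j$, purified by a register $R_j$. Bob holds
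$R_{<i}$ and Alice holds $R_{>i}$.

\begin{claim}[\cite{Tou15}]\label{clm:embed}
$\sum_{i=1}^m\QIC_{\nu_i}(\pi^i)\le2q'$.
\end{claim}

\begin{proof}
By \eqref{eq:qic}, a message $C$ costs $I(C:R_i\mid BYR_{<i})$ in $\pi^i$, where $Y$
denotes all $m$ input registers of Bob. By the chain rule, these costs sum to
$I(C:R_1\cdots R_m\mid BY)$, which is at most twice the length of $C$.
\end{proof}

\paragraph{Partial functions.} Let $k=\lceil0.01\sqrt n\rceil+1$, and let
$m=\Omega(\sqrt n)$ be the largest odd integer with $mk\le n$. Repeat each of $m$
inputs $k$ times, and pad with fixed inputs whose values sum to $0$ or $1$. This
reduces the exact majority of $m$ copies of $f$ to $\GapMAJ_n\circ f^n$. So that
majority has an $r$-message protocol $\pi$ with worst-case error $0.1$ and $q'=O(q)$
qubits.

For $b\in\{\pm1\}$, let $\mu_b$ be $\mu$ conditioned on $f=b$. If this event has
probability zero, take any distribution on $f^{-1}(b)$. The protocol $\eta$ publicly
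picks a uniform $i\in[m]$ and uniform signs $(z_j)_{j\ne i}$ with sum zero. It then
runs $\pi^i$ with $\nu_j=\mu_{z_j}$. The majority equals the value of the real input,
so the error is at most $0.1$.

\begin{claim}\label{clm:partial}
$\QIC_\mu(\eta)\le4q'/(m+1)+2r$.
\end{claim}

\begin{proof}
First draw the real input from $\mu_b$, and put $z_i=b$. Given the whole vector $z$,
the index $i$ is uniform among the $(m+1)/2$ positions with value $b$.
Claim~\ref{clm:embed} therefore gives $\QIC_{\mu_b}(\eta)\le4q'/(m+1)$.

Under $\mu$, the value $W=f(X,Y)$ is a classical bit. Hence
\[
I(C:X\mid BY)\le I(C:W\mid BY)+I(C:X\mid BYW)\le1+I(C:X\mid BYW),
\]
and likewise for the other term of \eqref{eq:qic}. So each message costs at most two
more than its average cost under $\mu_W$.
\end{proof}

This proves item 1 of Theorem~\ref{thm:lemma}.

\paragraph{Total functions and one message.} Now let $r=1$ and let $f$ be total. We
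first turn the gap-majority protocol into an estimator.

\begin{claim}\label{clm:estimate}
Fix $\delta\in(0,1)$, let $k=\lceil\delta^{-2}\rceil$ and $m=\lfloor n/(3k)\rfloor$,
and let $n$ be large in terms of $\delta$. For every input distribution $\nu$ there is
a one-message protocol with $O_\delta(q)$ qubits whose output $\hat F$ satisfies
$\E(\hat F-F)^2=O(\delta^2m)$ over $\nu^m$, where $F=f^{+m}$.
\end{claim}

\begin{proof}
Given a threshold $t\in[-2m,2m]$, repeat each input $k$ times. Fill the remaining
coordinates, of which there are at least $2km$, with fixed inputs whose values sum to
within $1$ of $-kt$. Since $k\delta\sqrt m\ge0.01\sqrt n+1$, the gap-majority protocol
finds the sign of $F-t$ whenever $|F-t|\ge\delta\sqrt m$. Reduce its error to
$\delta^6$, and run it in parallel for all thresholds $t=\E F+\ell\delta\sqrt m$ with
integer $|\ell|\le k$. Output the largest threshold that $F$ is reported to exceed, or
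the smallest threshold if there is none.

Let $\bar F$ be $F$ clipped to the interval spanned by the thresholds. Except with
probability $O(\delta^4)$, we have $|\hat F-\bar F|\le2\delta\sqrt m$. We always have
$|\hat F-\bar F|=O(\sqrt m/\delta)$. Thus $\E(\hat F-\bar F)^2=O(\delta^2m)$. Also,
\[
\E(F-\bar F)^2\le\frac{\delta^2}{m}\,\E(F-\E F)^4=O(\delta^2m).\qedhere
\]
\end{proof}

Fix an input $y_0$ for Bob. For $b\in\{0,1\}^m$, let $Y^b$ be obtained from $Y$ by
replacing $Y_i$ with $y_0$ wherever $b_i=0$. With $(X,Y)\sim\mu^m$ and $b$ uniform, the
pair $(X,Y^b)$ has a product law $\nu^m$. This is the only use of totality: $f(x,y_0)$
must be defined for every $x$.

Let $\pi$ be the protocol of Claim~\ref{clm:estimate} for this $\nu$. Let $\Psi_X$ be
the pure global state after Alice's message, including Bob's ancillas. Bob's estimate
is the outcome of a Hermitian observable $\Lambda(Y^b)$ on his registers. Define
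\[
\Lambda_i(Y)=\E_b[\Lambda(Y^b)\mid b_i=1]-\E_b[\Lambda(Y^b)\mid b_i=0].
\]

\begin{claim}\label{clm:bessel}
$\displaystyle\sum_{i=1}^m\E\big\|\big(\Lambda_i(Y)+f(X_i,y_0)-f(X_i,Y_i)\big)\Psi_X\big\|^2
=O(\delta^2m)$.
\end{claim}

\begin{proof}
Fix $X,Y$ and put $g(b)=(\Lambda(Y^b)-f^{+m}(X,Y^b))\Psi_X$. The $i$th vector in the
claim is $2\,\E_b[(2b_i-1)g(b)]$. The functions $2b_i-1$ are orthonormal, so Bessel's
inequality bounds the sum of squared norms by $4\,\E_b\|g(b)\|^2$. Averaged over $X,Y$,
this is $4\,\E(\hat F-F)^2$.
\end{proof}

The protocol $\eta$ publicly picks $i\in[m]$ and sends the message of $\pi^i$, with all
$\nu_j=\mu$. Alice appends the bit $f(X_i,y_0)$. Bob measures $\Lambda_i(Y)$, adds that
bit, and outputs the sign. By Claim~\ref{clm:bessel}, his real number differs from
$f(X_i,Y_i)$ by $O(\delta^2)$ in mean square. So the error is at most $0.1$ for a small
absolute constant $\delta$. By Claim~\ref{clm:embed},
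$\QIC_\mu(\eta)\le O(q)/m+2=O(q/n+1)$. This proves item 2 of
Theorem~\ref{thm:lemma}.

\section{Discussion}

\paragraph{Comparison with \cite{SY26,Saw26a,Wang26}.}
The classical proofs have Alice append conditional expectations, which Bob uses to
cancel the contribution of the other coordinates. The improvement from $O(\log n)$ to
$O(1)$ comes from encoding these numbers cheaply. Theorem~\ref{thm:one} shows that no
such repair exists for quantum messages. Informally, the reference against which Bob
must compare $U\psi$ is the state $\phi$, and a short list of numbers cannot stand in
for it. When $f$ is total, Bob can instead compare his input with $y_0$, and Alice's
correction shrinks to the single bit $f(X_i,y_0)$.

\paragraph{Entanglement and rounds.}
Theorem~\ref{thm:main} concerns the entanglement-assisted model. By teleportation, it
also holds for classical messages with prior entanglement. Thus shared entanglement
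alone breaks the classical lemma, even for one-way communication. The protocol of
Theorem~\ref{thm:one} needs no entanglement, but our proofs of
Theorems~\ref{thm:two} and~\ref{thm:lemma} do. We leave open whether two messages and
$O(\sqrt n)$ qubits suffice for Gap-Hamming without it. We have not optimized the
dependence of the constants on $r$.

\end{document}
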